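# Sharp Comparison of Convergence Rates under Domination of Residuals for Split Feasibility Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Huang and Hong proved the strong convergence of a Halpern-type algorithm for the split feasibility fixed point problem when the residual of the $m$th mapping is at most $\kappa(m)$ times that of every later mapping. We determine what this condition implies about speed. Take anchor weights $1/(n+1)$, and keep the other parameters away from the degenerate ends of their ranges. Suppose that one choice of these parameters gives the error $O(\eta_n)$, where $\eta_n\downarrow0$ and $n\eta_n$ is nondecreasing. Then every other choice gives the error $O(\sqrt{\eta_m})$ from step $m^2\kappa(m)^2$ on, and from step $m\kappa(m)$ on for proximal mappings. For Halpern's iterations of two nonexpansive mappings, the second having the larger residual, the corresponding step is $m/\sqrt{\eta_m}$. The three estimates are sharp up to constants for every such $\eta$ and every nondecreasing $\kappa\ge1$. In particular, if $\kappa(m)=O(m^\nu)$, an order of convergence $s\in(0,1]$ passes to the optimal orders $s/(4+4\nu)$, $s/(2+2\nu)$, and $s/(2+s)$, respectively.

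## 1. Introduction

In what follows, $\mathcal H$, $\mathcal H_1$, and $\mathcal H_2$ are real Hilbert spaces, and $A:\mathcal H_1\to\mathcal H_2$ is a nonzero bounded linear operator. We write $\operatorname{Fix}(S)$ for the fixed point set of a mapping $S$ and call $\|x-Sx\|$ its *residual* at $x$.

The split feasibility problem of Censor and Elfving [1] asks for a point of one closed convex set whose image under $A$ lies in another. Byrne's $CQ$ algorithm [2] solves it with the two metric projections. Huang and Hong [3] replaced the projections by sequences $\{S_n\}$ and $\{T_n\}$ of firmly nonexpansive mappings and considered the problem

$$\text{find } x^*\in\bigcap_n\operatorname{Fix}(S_n)\quad\text{so that}\quad Ax^*\in\bigcap_n\operatorname{Fix}(T_n).\tag{1}$$

Assume that its solution set $\Omega$ is nonempty, fix an anchor $u\in\mathcal H_1$, and put $p=P_\Omega u$. Without its error term, their version of Halpern's iteration [4] reads

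$$x_{n+1}=a_nu+(1-a_n)W_nx_n,\qquad W_n=(1-\lambda_n)I+\lambda_nS_n\left[I-\gamma_nA^*(I-T_n)A\right].\tag{2}$$

They proved in [3, Theorem 15] that $x_n\to p$ under standard conditions on the parameters and one condition linking the mappings:

$$\|x-S_mx\|\le\kappa(m)\|x-S_nx\|,\qquad\|y-T_my\|\le\kappa(m)\|y-T_ny\|\qquad(n\ge m,\ x\in\mathcal H_1,\ y\in\mathcal H_2).\tag{3}$$

They allow a separate function in each inequality. After enlarging these, we may and always do assume that $\kappa\ge1$ is nondecreasing.

Condition (3) says how far the mappings move each point, but not in which direction. This raises two questions.

(i) If (2) converges quickly for one choice of the parameters, how slow can it be for another?

(ii) If one mapping moves every point at least as far as another, how much slower can its Halpern iteration be?

To state the answers, we call a sequence generated by (2) a *run* if, for some $\varepsilon>0$,

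$$\lambda_n\in[\varepsilon,1],\quad\gamma_n\|A\|^2\in[\varepsilon,2-\varepsilon],\quad a_1=\tfrac12,\quad0<a_n\le\tfrac12,\quad\frac1{a_{n+1}}\le\frac1{a_n}+1.\tag{4}$$

A run is *standard* if $a_n=1/(n+1)$. A *profile* is a nonincreasing null sequence $\{\eta_k\}$ such that $\eta_1=1$ and $k\eta_k$ is nondecreasing. Every positive null sequence $\{\zeta_k\}$ is bounded by a multiple of a profile, namely by $\sup_j\zeta_j\min\{1,j/k\}$. Our main result is the following.

*Assume (3), and suppose that one standard run satisfies $\|z_k-p\|\le K\eta_k$ for a profile $\{\eta_k\}$. Then every standard run satisfies*

$$\|x_n-p\|^2\le C\eta_m\qquad\text{for all } n\ge L_m,\tag{5}$$

*where $L_m=m^2\kappa(m)^2$. For every profile, every $\kappa$, and every large $m$, there is an example in $\mathbb R^3$ in which the reverse inequality holds, with another constant, at a step comparable to $L_m$.*

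Two further settings have different waiting times $L_m$, which are sharp in the same sense. The last column below refers to $\eta_k=k^{-s}$, $0<s\le1$, and $\kappa(m)=O(m^\nu)$, $\nu\ge0$.

| Setting | $L_m$ | Optimal guaranteed order |
|---|---|---|
| Firmly nonexpansive $S_n,T_n$ with (3) | $m^2\kappa(m)^2$ | $s/(4+4\nu)$ |
| Proximal $S_n,T_n$ with (3) | $m\kappa(m)$ | $s/(2+2\nu)$ |
| Two nonexpansive mappings, constant $\kappa$ | $\kappa m/\sqrt{\eta_m}$ | $s/(2+s)$ |

Thus a mapping with the larger residual at every point can reduce the order from $1$ to $1/3$, but no further. If the growth of $\kappa$ is unrestricted, any change of a constant relaxation parameter in one direction can turn the error $O(1/n)$ into an arbitrarily slow one (Corollary 14).

We now describe the closest earlier work. Halpern's iteration has residual $O(1/n)$ [5]. For its norm error there is no uniform rate in general, although there are rates of metastability [6]. Barros et al. [7] and Sulaver [8] obtained power rates for the norm error, also with varying mappings, under Hölder error bounds. We assume no error bound. Our intermediate inequality (12) is a variational source condition of the type used by Hofmann et al. [9], but here it is deduced from the speed of a run.

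For linear firmly nonexpansive mappings, question (ii) is related to classical operator theory. If the residual of $S$ dominates that of $R$, then Kato's theorems [10, 11] and Douglas's lemma [12] give $\operatorname{ran}(I-R)^\theta\subseteq\operatorname{ran}(I-S)^\theta$ for $0<\theta<1/2$. These ranges govern the rates of the implicit anchored approximation [13], which therefore loses no exponent below $1/2$. For nonlinear mappings, the comparison of convex functions through the norms of their gradients [14, 15] is the only related principle we know. We use it in the proximal case.

Section 3 contains the upper estimates, and Section 4 shows that they are sharp. In Section 5, we apply them to power rates, zero point problems, and equilibrium problems.

## 2. Preliminaries

We refer to [16] for the following facts. A mapping $S$ is *firmly nonexpansive* if $\|Sx-Sy\|^2\le\langle x-y,Sx-Sy\rangle$ for all $x,y$. Then $S$ and $I-S$ are nonexpansive, and $S0=0$ implies $\langle x-Sx,Sx\rangle\ge0$. The resolvent $J^M=(I+M)^{-1}$ of a maximal monotone operator $M$ is firmly nonexpansive. We denote the domain of $M$ by $\mathcal D(M)$.

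A mapping is *proximal* if it equals $\operatorname{prox}_f=J^{\partial f}$ for a proper lower semicontinuous convex function $f$. If $S$ is proximal, so is $(I+S)/2$. When $S=\operatorname{prox}_f$ fixes $0$, we normalize $f$ by $f(0)=\min f=0$ and put

$$e_S(x)=\min_y\left\{f(y)+\tfrac12\|x-y\|^2\right\}=f(Sx)+\tfrac12\|x-Sx\|^2.$$

This function is convex and nonnegative, vanishes at $0$, and has gradient $I-S$. The indicator function of a set $B$ is denoted by $\iota_B$.

**Lemma 1** (see [5]). *Let $W$ be nonexpansive on $\mathcal H$ with $Wp=p$. If $x_1=u$ and $x_{n+1}=(u+nWx_n)/(n+1)$, then $\|x_n-Wx_n\|\le2\|u-p\|/n$.*

The next lemma is standard.

**Lemma 2.** *Let $M$ and $M'$ be maximal monotone on $\mathcal H$, and let $x\in\mathcal H$.*

(a) *The residual $\|x-J^{\alpha M}x\|$ is nondecreasing in $\alpha>0$.*

(b) *If $\operatorname{dist}(0,M'q)\le\kappa\operatorname{dist}(0,Mq)$ for all $q\in\mathcal D(M)$, then $\|x-J^{M'}x\|\le(1+\kappa)\|x-J^Mx\|$.*

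*Proof.* (a) Let $\alpha\le\alpha'$, $b=x-J^{\alpha M}x$, and $b'=x-J^{\alpha'M}x$. Monotonicity gives

$$0\le\langle b/\alpha-b'/\alpha',b'-b\rangle\le(\|b\|/\alpha-\|b'\|/\alpha')(\|b'\|-\|b\|),$$

which excludes $\|b\|>\|b'\|$.

(b) Put $q=J^Mx$, so that $x-q\in Mq$. For $v\in M'q$ we have $q=J^{M'}(q+v)$, and so $\|q-J^{M'}q\|\le\|v\|$. Hence $\|q-J^{M'}q\|\le\kappa\|x-q\|$. The claim follows because $I-J^{M'}$ is nonexpansive. $\square$

**Lemma 3** (cf. [14, 15]). *Let $R$ and $S$ be proximal mappings fixing $0$. If $\|x-Rx\|\le\kappa\|x-Sx\|$ for all $x$, then $e_R\le\kappa e_S$.*

*Proof.* Let $\dot x(t)=-\nabla e_S(x(t))$ with $x(0)=x$. The function $\kappa e_S-e_R$ is nonincreasing along this curve, since its derivative is $-\kappa\|\nabla e_S\|^2+\langle\nabla e_R,\nabla e_S\rangle\le0$. Also $\|x(t)\|\le\|x\|$ and $\int_0^\infty\|\nabla e_S(x(t))\|^2dt\le e_S(x)$. Choose $t_j$ with $\nabla e_S(x(t_j))\to0$. By convexity, $e_R(x(t_j))\le\kappa\|\nabla e_S(x(t_j))\|\,\|x\|\to0$. Therefore $\kappa e_S(x)-e_R(x)\ge-e_R(x(t_j))\to0$. $\square$

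## 3. Comparison Theorems

We first normalize the problem. Replace $S_n$ by $x\mapsto S_n(x+p)-p$ and $T_n$ by $y\mapsto\|A\|^{-1}(T_n(\|A\|y+Ap)-Ap)$. Replace $A$, $\gamma_n$, and $u$ by $A/\|A\|$, $\gamma_n\|A\|^2$, and $u-p$. This translates the runs by $-p$ and preserves (3), (4), and proximality. So in the proofs we assume that

$$p=0,\qquad\|A\|=1,\qquad S_n0=0,\qquad T_n0=0.$$

The mappings $W_n$ are nonexpansive by [3, Proposition 8]. Hence $\|x_n\|\le\rho:=\max\{\|u\|,\|x_1\|\}$. The letter $C$ denotes constants that depend only on $\varepsilon$, $K$, and $\rho$.

**Lemma 4.** *Let $S$ and $T$ be firmly nonexpansive and fix $0$. For $\lambda\in[\varepsilon,1]$ and $\gamma\in[\varepsilon,2-\varepsilon]$, put $U=I-\gamma A^*(I-T)A$, $W=(1-\lambda)I+\lambda SU$, and*

$$r(y)=\|y-Sy\|+\|Ay-TAy\|,\qquad D(y)=\|y\|^2-\|Wy\|^2.$$

(a) *One has $\|y-Wy\|\le2r(y)$ and $r(y)^2\le CD(y)$.*

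(b) *If $S$ and $T$ are proximal, then $E(y)=e_S(y)+e_T(Ay)$ satisfies*

$$E(y)\le CD(y),\qquad\|Wz-y\|^2\le\|z-y\|^2+CE(y)\quad\text{for all } z.$$

*Proof.* Put $b=Ay-TAy$, $q=SUy$, and $v=Uy-q$. Then

$$\|Uy\|^2\le\|y\|^2-2\gamma\langle b,TAy\rangle-\gamma(2-\gamma)\|b\|^2,\qquad\|q\|^2=\|Uy\|^2-2\langle v,q\rangle-\|v\|^2.$$

Since $D(y)\ge\lambda(\|y\|^2-\|q\|^2)$, we obtain

$$\langle v,q\rangle+\|v\|^2+\langle b,TAy\rangle+\|b\|^2\le CD(y),\tag{6}$$

where all four terms are nonnegative. As $\|y-Uy\|\le2\|b\|$, both $\|y-q\|$ and $\|y-Sy\|$ are at most $\|v\|+2\|b\|$. Also $\|y-q\|\le\|y-Sy\|+2\|b\|$. This proves (a).

Now let $S=\operatorname{prox}_f$ and $T=\operatorname{prox}_g$. Since $v\in\partial f(q)$ and $b\in\partial g(TAy)$,

$$e_S(y)\le\langle v,q\rangle+\tfrac12\|y-q\|^2,\qquad e_T(Ay)\le\langle b,TAy\rangle+\tfrac12\|b\|^2.$$

So $E(y)\le CD(y)$ by (6). Next put $b'=Az-TAz\in\partial g(TAz)$. We have $Ay-Az=b+(TAy-TAz)-b'$ and $\langle b',TAy-TAz\rangle\le g(TAy)$. Consequently,

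$$\begin{aligned}\|Uz-y\|^2&\le\|z-y\|^2+2\gamma g(TAy)+2\gamma\|b\|\|b'\|-\gamma(2-\gamma)\|b'\|^2\\&\le\|z-y\|^2+2\gamma g(TAy)+\frac{\gamma}{2-\gamma}\|b\|^2\le\|z-y\|^2+Ce_T(Ay).\end{aligned}$$

The same computation with $(A,T,\gamma)$ replaced by $(I,S,1)$ gives $\|SUz-y\|^2\le\|Uz-y\|^2+2e_S(y)$. Convexity of the squared norm completes the proof. $\square$

The next lemma extracts information about every point $y$ from the speed of a single sequence.

**Lemma 5.** *Let $W_k'$ be nonexpansive mappings fixing $0$. Suppose that $z_{k+1}=(u+kW_k'z_k)/(k+1)$ and $\|z_k\|\le K\eta_k$ for a profile $\{\eta_k\}$. Let $m\in\mathbb N$, $\|y\|\le\rho$, and $\Delta\ge0$.*

(a) *If $\|W_k'z_k-y\|^2\le\|z_k-y\|^2+\Delta$ for $m/3\le k\le m$, then $\langle u,y\rangle\le C\eta_m+m\Delta$.*

(b) *If $\|y-W_k'y\|\le\Delta$ for $k\le m$, then $\langle u,y\rangle\le C\eta_m+\frac18\|y\|^2+9m^2\Delta^2$.*

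*Proof.* Note that $\|z_k\|\le3K\eta_m$ for $m/3\le k\le m$.

(a) We may assume that $m\ge2$ and $\langle u,y\rangle>0$. Since $z_{k+1}-W_k'z_k=(u-z_{k+1})/k$,

$$\|z_{k+1}-y\|^2\le\|W_k'z_k-y\|^2+\frac2k\langle u-z_{k+1},z_{k+1}-y\rangle.$$

It follows that

$$\frac2k\langle u,y\rangle\le\|z_k-y\|^2-\|z_{k+1}-y\|^2+\Delta+\frac2k\langle z_{k+1},u+y\rangle.\tag{7}$$

Put $\ell=\lfloor m/2\rfloor\ge m/3$ and sum (7) over $\ell\le k<2\ell$. The sum of the numbers $2/k$ lies in $[1,2]$, and

$$\|z_\ell-y\|^2-\|z_{2\ell}-y\|^2\le\|z_\ell\|^2+2\rho(\|z_\ell\|+\|z_{2\ell}\|)\le C\eta_m.$$

This gives (a).

(b) For $m/3\le k\le m$,

$$\|W_k'z_k-y\|^2\le\|W_k'z_k-W_k'y\|^2+2\langle W_k'y-y,W_k'z_k-y\rangle\le\|z_k-y\|^2+2\Delta(\|y\|+3K\eta_m).$$

Apply (a), and use $2m\Delta\|y\|\le\frac18\|y\|^2+8m^2\Delta^2$ and $6Km\Delta\eta_m\le9K^2\eta_m+m^2\Delta^2$. $\square$

**Lemma 6.** *Let $W_n$ be nonexpansive mappings fixing $0$, let $\{a_n\}$ satisfy (4), and put*

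$$x_{n+1}=a_nu+(1-a_n)W_nx_n,\qquad D_n=\|x_n\|^2-\|W_nx_n\|^2.$$

*Let $\{\eta_m\}$ be a profile, and let $L_m/m\ge1$ be nondecreasing. Suppose that there are $c\in(0,1/2]$ and $C_0$ such that*

$$\langle u,W_nx_n\rangle\le C_0\eta_m+\tfrac18\|x_n\|^2+\frac{D_n}{8a_n}\qquad\text{whenever } L_ma_n\le c.\tag{8}$$

*Then $\|x_n\|^2\le C'\eta_m(1+L_ma_n)$ for all $m,n$, where $C'$ depends only on $c$, $C_0$, and $\rho$.*

*Proof.* Fix $m$ and put $\theta_n=\eta_m(1+L_ma_n)$. We claim that, with $C_1=\max\{2C_0,\rho^2\}/c$,

$$\langle u,W_nx_n\rangle\le C_1\theta_n+\tfrac18\|x_n\|^2+\frac{D_n}{8a_n}\qquad\text{for all } n.\tag{9}$$

If $L_ma_n\le c$, this follows from (8). Otherwise let $j\le m$ be the least index with $L_ja_n>c$. Then

$$\eta_j\le\frac mj\eta_m\le\frac{L_m}{L_j}\eta_m\le\frac{\theta_n}{c}.$$

If $j=1$, use $\langle u,W_nx_n\rangle\le\rho^2\eta_1$. If $j>1$, use (8) with the index $j-1$ and the inequality $\eta_{j-1}\le2\eta_j$. This proves (9).

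Since $a_n\le1/2$, we have $1/4\le(1-a_n)^2\le1-3a_n/2$. Also $a_n\le\theta_n$, because $L_m\eta_m\ge1$. Therefore (9) yields

$$\begin{aligned}\|x_{n+1}\|^2&=(1-a_n)^2(\|x_n\|^2-D_n)+2a_n(1-a_n)\langle u,W_nx_n\rangle+a_n^2\|u\|^2\\&\le\left(1-\tfrac54a_n\right)\|x_n\|^2+(2C_1+\rho^2)a_n\theta_n.\end{aligned}\tag{10}$$

By (4), $a_{n+1}\ge(1-a_n)a_n$, and so $\theta_{n+1}\ge(1-a_n)\theta_n$. Take $C'=4(2C_1+\rho^2)$. Then $\|x_1\|^2\le C'\theta_1$, and (10) gives $\|x_n\|^2\le C'\theta_n$ by induction. $\square$

**Theorem 7.** *Let $\{S_n\}$ and $\{T_n\}$ be firmly nonexpansive and satisfy (3), and let $\Omega\ne\emptyset$. Suppose that a standard run $\{z_k\}$ satisfies $\|z_k-p\|\le K\eta_k$ for a profile $\{\eta_k\}$. Then every run $\{x_n\}$ with the same anchor satisfies*

$$\|x_n-p\|^2\le C\eta_m(1+L_ma_n)\qquad\text{for all } m,n,\tag{11}$$

*with $L_m=m^2\kappa(m)^2$. If all $S_n$ and $T_n$ are proximal, one may take $L_m=m\kappa(m)$. The constant $C$ depends only on $K$, $\|u-p\|$, $\|x_1-p\|$, and a common $\varepsilon$ for the two runs.*

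*Proof.* Let $W_k'$ and $W_n$ be the mappings (2) of the two runs. Let $r_n$ and $E_n$ be the functions of Lemma 4 for $(S_n,T_n)$, and put $D_n=\|x_n\|^2-\|W_nx_n\|^2$.

Suppose that $L_ma_n\le1/2$. Since $a_n\ge1/(n+1)$, we have $m\le n$. Also $a_n\le1/m\le\eta_m$. For $k\le m$, Lemma 4(a) and (3) give

$$\|x_n-W_k'x_n\|\le2r_k(x_n)\le2\kappa(m)r_n(x_n)\le C\kappa(m)\sqrt{D_n}.$$

By Lemma 5(b),

$$\langle u,x_n\rangle\le C\eta_m+\tfrac18\|x_n\|^2+C_2L_mD_n,\tag{12}$$

where $L_m=m^2\kappa(m)^2$ and $C_2>0$ depends only on $\varepsilon$.

In the proximal case, Lemmas 3 and 4(b) give $E_k(x_n)\le\kappa(m)E_n(x_n)\le C\kappa(m)D_n$ for $k\le m$. Lemmas 4(b) and 5(a) then yield (12) with $L_m=m\kappa(m)$.

In both cases, Lemma 4(a) also gives

$$\langle u,W_nx_n-x_n\rangle\le C\sqrt{D_n}\le\frac{D_n}{16a_n}+Ca_n\le\frac{D_n}{16a_n}+C\eta_m.$$

Thus (8) holds with $c=\min\{1/2,1/(16C_2)\}$, and Lemma 6 applies. $\square$

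For standard runs, (11) implies (5). We now turn to question (ii), for which firm nonexpansiveness is not needed.

**Theorem 8.** *Let $R$ and $S$ be nonexpansive on $\mathcal H$ with $Sp=p$. Suppose that $\|x-Rx\|\le\kappa\|x-Sx\|$ for all $x$, where $\kappa\ge1$. Define*

$$z_1=x_1=u,\qquad z_{k+1}=\frac{u+kRz_k}{k+1},\qquad x_{n+1}=\frac{u+nSx_n}{n+1}.\tag{13}$$

*If $\|z_k-p\|\le K\eta_k$ for a profile $\{\eta_k\}$, then*

$$\|x_n-p\|^2\le C\eta_m\left(1+\frac{L_m}{n}\right),\qquad L_m=\frac{\kappa m}{\sqrt{\eta_m}},$$

*for all $m,n$, where $C$ depends only on $K$ and $\|u-p\|$.*

*Proof.* Assume that $p=0$, and note that $R0=0$. Let $L_m/(n+1)\le1/2$, so that $m\le L_m\le n$. By Lemma 1, $\|x_n-Rx_n\|\le\Delta:=2\kappa\rho/n$, and $m^2\Delta^2\le4\rho^2\eta_m$. Lemma 5(b) gives

$$\langle u,x_n\rangle\le C\eta_m+\tfrac18\|x_n\|^2.$$

Moreover, $\langle u,Sx_n-x_n\rangle\le2\rho^2/n\le2\rho^2\eta_m$. So (8) holds with $W_n=S$ and $c=1/2$, and Lemma 6 applies. $\square$

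## 4. Sharpness Theorems

Fix a profile $\{\eta_k\}$, a nondecreasing function $\kappa\ge1$, and $m\in\mathbb N$. Put

$$\delta=\sqrt{\eta_m},\qquad\omega=\frac1{m\kappa(m)}.$$

We work in $\mathbb R\times\mathbb R^d$, with points $(h,\xi)$ and anchor $u=(1,0)$. Let $\bar h$ stand either for $|h|$ or for $\max\{h,0\}$, and define

$$f(h,\xi)=\begin{cases}\dfrac\omega2\max\{\bar h^2/\delta^2,\|\xi\|^2\},&\bar h\le\delta^2,\\+\infty,&\bar h>\delta^2,\end{cases}\qquad R_k=\tfrac12\left(I+\operatorname{prox}_{\kappa(k)f}\right).\tag{14}$$

The mappings $R_k$ are proximal. They act strongly along the axis through $u$, but weakly on the set

$$\Gamma=\{(h,\xi):\bar h\le\delta\|\xi\|,\ \|\xi\|\le\delta\}.$$

The slow sequences will remain near a point of $\Gamma$ whose norm is about $\delta$.

**Lemma 9.** (a) *One has $\|x-R_kx\|\le\|x-R_nx\|$ for $k\le n$ and all $x$.*

(b) *Let $M$ be maximal monotone with $\mathcal D(M)\subseteq\Gamma$, and suppose that $\|v\|\ge\omega\|\xi\|$ whenever $v\in M(h,\xi)$. Then $\|x-R_kx\|\le\kappa(k)\|x-J^Mx\|$ for all $k$ and $x$.*

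(c) *Let $0<\lambda\le1$, $z_1=u$, and $(k+1)z_{k+1}=u+k[(1-\lambda)z_k+\lambda R_kz_k]$. Then $\|z_k\|\le4\eta_k/\lambda$.*

*Proof.* Part (a) is Lemma 2(a). For (b), note that $f(h,\xi)\ge\frac\omega2\|\xi\|^2$ everywhere, with equality on $\Gamma$. Hence $(0,\omega\xi)\in\partial f(h,\xi)$ on $\Gamma$. Apply Lemma 2(b) with $M'=\kappa(k)\partial f$, and use $(1+\kappa(k))/2\le\kappa(k)$.

For (c), put $\mu=\omega/\delta^2$. If $h\ge0$, then $\operatorname{prox}_{\kappa(k)f}(h,0)=(h',0)$, where $h'=\min\{\delta^2,h/(1+\kappa(k)\mu)\}$. So $z_k=(h_k,0)$ with $h_k\ge0$ and

$$(k+1)h_{k+1}=1+k\left[h_k-\tfrac\lambda2(h_k-h_k')\right].\tag{15}$$

The bracket is a nondecreasing function of $h_k$. We claim that $h=4\eta_k/\lambda$ satisfies $h-h'\ge2/(\lambda k)$. If $h'\le h/2$, this follows from $k\eta_k\ge1$. Otherwise $\eta_m\ge h'>2\eta_k/\lambda$, which forces $k>m$, and

$$h-h'\ge\kappa(k)\mu h'\ge\frac{2\kappa(k)\eta_k}{\lambda m\kappa(m)\eta_m}\ge\frac2{\lambda k}.$$

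Consequently, if $h_k\le4\eta_k/\lambda$, then (15) gives $(k+1)h_{k+1}\le4k\eta_k/\lambda\le4(k+1)\eta_{k+1}/\lambda$. Induction completes the proof. $\square$

**Theorem 10.** *Let $\{\eta_k\}$ be a profile, and let $\kappa\ge1$ be nondecreasing. Let $0<\lambda'<\lambda\le1$, $\beta=(1-\lambda'/\lambda)/4$, and $m\ge1/\beta$. Put $L_m=m^2\kappa(m)^2$. There are firmly nonexpansive mappings $S_n,T_n$ on $\mathbb R^3$ and a unit vector $u$ with the following properties, where $A=I$ and $\gamma_n=1$.*

(i) *Condition (3) holds, and $\Omega=\operatorname{Fix}(S_n)=\{0\}$ for all $n$.*

(ii) *The standard run $\{z_k\}$ with $z_1=u$ and $\lambda_k\equiv\lambda$ satisfies $\|z_k\|\le6\eta_k/\lambda$ for all $k$.*

(iii) *The standard run $\{x_n\}$ with $x_1=u$ and $\lambda_n\equiv\lambda'$ satisfies $\|x_n\|^2\ge\beta^4\eta_m/36$ for some $n\in[L_m,3L_m]$.*

*With $L_m=m\kappa(m)$, the same holds with all $S_n$ and $T_n$ proximal.*

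*Proof.* Take $d=2$ and $\bar h=|h|$. Let $V$ be the plane $\{h=\delta\xi_1\}$, and let $B=\{x\in V:\|x\|\le\delta\}\subseteq\Gamma$. Let $\Theta$ be a rotation of $V$ through a right angle, extended by zero on $V^\perp$. Put

$$w=P_Vu,\qquad N=\lceil L_m\rceil,\qquad\tau=\frac{\|w\|}{\lambda N},\qquad g=\tau\|\cdot\|+\iota_B.$$

Note that $\|w\|=\delta/\sqrt{1+\delta^2}\ge\delta/\sqrt2$. Define

$$\begin{aligned}&M=\omega\Theta+\partial g,&&T=(I-\omega\Theta)^{-1}&&\text{in the general case},\\&M=\omega I+\partial g,&&T=I&&\text{in the proximal case}.\end{aligned}$$

Put $S=J^M$. Let $(S_n,T_n)=(R_n,I)$ for $n<N$ and $(S_n,T_n)=(S,T)$ for $n\ge N$. For $n\ge N$, the mapping in (2) is then a relaxation of $ST$.

If $q\in B$ and $e\in P_V\partial g(q)$, then

$$\langle e,q\rangle\ge\tau\|q\|,\qquad e\in\mathbb Rq\ \text{ if } q\ne0,\qquad\|e\|\le\tau\ \text{ if }\|q\|<\delta.\tag{16}$$

In both cases it follows that $\|v\|\ge\omega\|q\|$ for $v\in Mq$. Together with Lemma 9(a) and (b), this proves (i).

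Next let $x\in\mathbb R^3$, $y=P_Vx$, and $q=STx\in B$. For some $e$ as in (16), we have $Ty=q+\omega\Theta q+e$ in the general case and $y=q+\omega q+e$ in the proximal case. Taking the inner product with $q$ gives

$$\|q\|\le\max\{\|y\|-\tau,0\}.\tag{17}$$

In the general case, applying $I-\omega\Theta$ cancels the rotation:

$$y=(1+\omega^2)q+(I-\omega\Theta)e.$$

Now $\omega^2\le2/N$ in the general case, and $\omega\le2/N$ in the proximal case. So in both cases,

$$\|y-q\|\le\frac2N\|y\|+(1+\omega)\tau\qquad\text{if }\|y\|\le\delta.\tag{18}$$

We prove (ii). For $k\le N$, it follows from Lemma 9(c). For $k\ge N$, let $s_k$ and $t_k$ be the norms of the components of $kz_k$ in $V^\perp$ and $V$. By (17),

$$s_{k+1}\le1+(1-\lambda)s_k,\qquad t_{k+1}\le\|w\|+t_k-\lambda\min\{t_k,k\tau\}.$$

The right sides are nondecreasing in $s_k$ and $t_k$. Put $Z=4N\eta_N/\lambda$, so that $s_N,t_N\le Z$. Since $\lambda Z\ge1\ge\|w\|$ and $\lambda k\tau\ge\|w\|$, induction gives $s_k,t_k\le Z$. Hence $\|z_k\|\le\sqrt2Z/k\le6\eta_k/\lambda$.

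We prove (iii). Put $N'=N+\lfloor\beta N\rfloor\le3L_m$ and $\chi=\max_{N\le n\le N'}\|x_n\|$. We may assume that $\chi\le\delta$. With $y_n=P_Vx_n$ and $q_n=STx_n$, we have

$$(n+1)y_{n+1}-ny_n=w-\lambda'n(y_n-q_n).\tag{19}$$

Since $\omega\le1/m\le\beta$, inequality (18) gives, for $N\le n<N'$,

$$\lambda'n\|y_n-q_n\|\le4\chi+(1+\beta)^2(1-4\beta)\|w\|\le4\chi+(1-2\beta)\|w\|.$$

Summing (19) and using $\beta\le1/4$, we obtain

$$2\beta(N'-N)\|w\|\le(N+N')\chi+4(N'-N)\chi\le4N\chi.$$

As $\beta N\ge1$, we have $N'-N\ge\beta N/2$. Therefore $\chi\ge\beta^2\|w\|/4\ge\beta^2\delta/6$. $\square$

When $\lambda<1$, both runs satisfy all the hypotheses of [3, Theorem 15]. The two values $\lambda$ and $\lambda'$ may be arbitrarily close.

For two single mappings, the plane suffices.

**Theorem 11.** *Let $\{\eta_k\}$ be a profile, $m\in\mathbb N$, and $L_m=m/\sqrt{\eta_m}$. There are firmly nonexpansive mappings $R,S$ on $\mathbb R^2$ and a unit vector $u$ such that*

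(i) *$\|x-Rx\|\le\|x-Sx\|$ for all $x$, $\operatorname{Fix}(R)=\operatorname{Fix}(S)$, and $P_{\operatorname{Fix}(S)}u=0$;*

(ii) *the sequences (13) satisfy $\|z_k\|\le4\eta_k$ for all $k$, and $\|x_n\|^2\ge\eta_m/2$ for $n=\lceil L_m\rceil$.*

*Proof.* Take $d=1$, $\kappa\equiv1$, and $\bar h=\max\{h,0\}$. Let $R=R_1$. The bound on $z_k$ is Lemma 9(c). Put

$$B=\{(h,\xi):0\le\xi\le\delta,\ h\le\delta\xi\}\subseteq\Gamma,\qquad M(h,\xi)=\omega(\xi,-h)+\partial\iota_B(h,\xi),\qquad S=J^M.$$

The set $B$ is invariant under decreasing $h$, so its outer normals have nonnegative first coordinates. Hence the first coordinate of every $v\in M(h,\xi)$ is at least $\omega\xi$. Lemma 9(b) now gives the inequality in (i), and so

$$\operatorname{Fix}(S)\subseteq\operatorname{Fix}(R)=\{(h,0):h\le0\}.$$

Conversely, if $h\le0$, then $(0,\omega h)\in\partial\iota_B(h,0)$, and so $0\in M(h,0)$. This proves (i).

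Let $w=\delta(1+\delta^2)^{-1}(\delta,1)\in B$. The vector $u-w=(1+\delta^2)^{-1}(1,-\delta)$ is orthogonal to $w$ and is an outer normal to $B$ at $w$. The linear part of $M$ takes the value $\omega\delta(u-w)$ at $w$. Therefore

$$S(w+t(u-w))=w\qquad\text{for } t\ge\omega\delta=1/L_m.$$

By induction, $x_n=w+(u-w)/n$ for $n\le L_m+1$. For these $n$, we have $\|x_n\|^2\ge\|w\|^2\ge\eta_m/2$. $\square$

The preceding examples depend on $m$. They can be combined into a single one.

**Corollary 12.** *Let $\{\zeta_m\}$ be a positive null sequence. In each of the three settings of Theorems 10 and 11, there is an example in $\ell^2$ with property (i), with $\|z_k\|=O(\eta_k)$, and with*

$$\frac{\|x_{n_j}\|^2}{\zeta_{m_j}\eta_{m_j}}\longrightarrow\infty$$

*for some $m_j\to\infty$ and $n_j\in[L_{m_j},3L_{m_j}]$.*

*Proof.* Choose large increasing $m_j$ with $\zeta_{m_j}\le8^{-j}$. In the example for $m_j$, replace each mapping $F$ by $x\mapsto2^{-j}F(2^jx)$, and replace the anchor by $2^{-j}u$. Take the orthogonal direct sum over $j$. All the mappings are nonexpansive and fix $0$, so the sums are well defined. Firm nonexpansiveness, proximality, and property (i) are preserved, and the iterations act coordinatewise. Thus $\|z_k\|=O(\eta_k)$, while $\|x_{n_j}\|^2\ge c4^{-j}\eta_{m_j}$ with $c>0$ independent of $j$. $\square$

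## 5. Applications

We begin with power rates.

**Corollary 13.** *Let $0<s\le1$ and $\nu\ge0$.*

(a) *In Theorem 7, suppose that $\kappa(m)=O(m^\nu)$ and $\|z_k-p\|=O(k^{-s})$. Then every run satisfies $\|x_n-p\|=O(a_n^{s/(4+4\nu)})$. In the proximal case, $\|x_n-p\|=O(a_n^{s/(2+2\nu)})$.*

(b) *In Theorem 8, $\|z_k-p\|=O(k^{-s})$ implies $\|x_n-p\|=O(n^{-s/(2+s)})$.*

*None of the three exponents can be increased, even for standard runs in (a) and for firmly nonexpansive mappings with $\kappa=1$ in (b).*

*Proof.* Take $\eta_k=k^{-s}$. Then $L_m=O(m^t)$, where $t=2+2\nu$, $1+\nu$, or $1+s/2$, respectively. Choosing $m=\lceil a_n^{-1/t}\rceil$ gives $\|x_n-p\|^2=O(a_n^{s/t})$. For optimality, apply Corollary 12 with $\zeta_m=1/\log(m+1)$, taking $\kappa(m)=m^\nu$ in (a). $\square$

Some restriction on the growth of $\kappa$ is necessary in (a).

**Corollary 14.** *Let $0<\lambda'<\lambda\le1$, and let $\{\epsilon_n\}$ be any positive null sequence. There are proximal mappings $S_n,T_n$ on $\ell^2$ satisfying (3), with $A=I$, and two standard runs differing only in their constant relaxation parameters $\lambda$ and $\lambda'$, such that*

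$$\|z_k-p\|=O(1/k),\qquad\limsup_{n\to\infty}\frac{\|x_n-p\|}{\epsilon_n}=\infty.$$

*Proof.* Choose a nondecreasing $\kappa\ge1$ such that $\epsilon_n\le1/m$ for all $n\ge\kappa(m)$. Apply Corollary 12 in the proximal setting with $\eta_m=\zeta_m=1/m$, and note that $n_j\ge\kappa(m_j)$. $\square$

The estimates in Corollary 13(a) tolerate the error term of [3]. That term adds $d_n(e_n-x_n)$ to the right side of (2), with $e_n$ and $x_n$ bounded. Let $\sigma\le1/2$ be the relevant exponent, and suppose that $d_n=O(a_n^{1+\sigma})$. The distance $t_n$ to the error-free run satisfies $t_{n+1}\le(1-a_n)t_n+O(a_n^{1+\sigma})$. Since $a_{n+1}^\sigma\ge(1-a_n/2)a_n^\sigma$, induction gives $t_n=O(a_n^\sigma)$.

Finally, we consider zero point problems in which the operators themselves change.

**Corollary 15.** *Let $\{M_n\}$ and $\{M_n'\}$ be maximal monotone operators on $\mathcal H_1$ and $\mathcal H_2$, respectively. Suppose that, for a nondecreasing $\kappa\ge1$,*

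$$\operatorname{dist}(0,M_mx)\le\kappa(m)\operatorname{dist}(0,M_nx)\qquad(n\ge m,\ x\in\mathcal D(M_n)),$$

*and that $\{M_n'\}$ satisfies the same condition. Put $S_n=J^{M_n}$ and $T_n=J^{M_n'}$, and assume that $\Omega\ne\emptyset$. If one standard run satisfies $\|z_k-p\|\le K\eta_k$ for a profile $\{\eta_k\}$, then every run satisfies (11) with $L_m=m^2\kappa(m)^2$. If all the operators are subdifferentials, one may take $L_m=m\kappa(m)$.*

*Proof.* By Lemma 2(b), condition (3) holds with $2\kappa$. Apply Theorem 7 and absorb the factor into $C$. $\square$

This covers positive multiples $M_n=\alpha_nM$ with $\inf_n\alpha_n>0$. It therefore also covers the split equilibrium problems of [3, Theorem 22], whose resolvents are those of maximal monotone operators [17]. It further covers the normal cones of two decreasing sequences of closed convex sets, with $\kappa\equiv1$. In that case, if one standard run of the anchored $CQ$ algorithm has error $O(n^{-s})$, $0<s\le1$, then all standard runs have error $O(n^{-s/2})$. We do not claim that the exponents are optimal within these narrower families.
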